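# Martingale Constraints are Statistically Free above Dimension Four

Claude

*Autonomous unpublished manuscript*

## Abstract

In martingale distributionally robust optimization, an adversary perturbs $N$ observations with mean squared displacement at most $\rho$ and with conditional bias at most $\epsilon$ at every observation. We determine the pairs $(\rho,\epsilon)$ for which this adversary can reach the distribution that generated the data. On the $d$-dimensional torus with $\epsilon=0$, the least radius has order $N^{-1/2}$ for $d=2,3$, order $\sqrt{\log N/N}$ for $d=4$, and order $N^{-2/d}$ for $d\ge5$. The last rate is that of unconstrained optimal matching. In dimensions two, three and four the two parameters trade off against each other, and we identify the trade-off. On a smooth bounded domain the same laws hold once $\epsilon$ exceeds a boundary threshold, which has exact order $(\log N/N)^{2/(d+1)}$ for $d\ge4$. For smooth losses, an optimally calibrated martingale model then overestimates the true risk by this amount, whereas a Wasserstein ball containing the truth overestimates it by $N^{-1/d}$.

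## 1 Introduction

Optimal transport-based distributionally robust optimization (DRO) explains many regularizers as protection against perturbations of the data [5, 20]. Li, Lin, Blanchet and Nguyen [18] showed that Tikhonov regularization arises when the perturbations have conditional mean zero. They also introduced a perturbed model, with a transport budget $\rho$ and a tolerance $\epsilon$ for the conditional mean, and proposed it as a remedy for the conservatism of Wasserstein DRO. They left open the statistically optimal choice of $\rho$ and $\epsilon$.

We answer this question for the classical criterion of coverage [20]: the ambiguity set should contain the data-generating distribution $P$. Coverage makes the robust objective an upper bound on the true risk for all losses at once. For a Wasserstein ball, finding the least covering radius is the optimal matching problem [1, 3, 9]. For regular densities the answer is $N^{-2/d}$ when $d\ge3$, with an additional logarithm in the critical dimension two.

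*How much larger must the radius be if each observation has to be almost the barycenter of the mass assigned to it?* Existing matching theorems control this bias by controlling every displacement. They require $\epsilon$ of order $(\log N/N)^{1/d}$ for $d\ge3$ [11, 22], and of order $N^{-1/2}(\log N)^{3/4}$ in the plane [17]. Such a tolerance exceeds the typical displacement, so it gives no reason to prefer the martingale model.

Relaxed martingale constraints also appear in numerical martingale transport, with a tolerance set by the Wasserstein discretization error [13]. Barycentric weak transport and projections in convex order [2, 12, 15] minimize an average bias and place no bound on the transport cost. The exponent $2/d$ is familiar for smooth or convex Lipschitz test functions [7, 16], and test functions with bounded Hessian correspond to martingale transport into a free third marginal [6]. In our problem, a single coupling must end at $P$, have small cost, and have small bias at all $N$ observations.

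Our contributions are the following.

- We prove an optimal matching theorem for martingale couplings. Its critical dimension is four, and above that dimension the constraint changes the cost only by a constant factor.
- We find the least covering radius as a function of $\epsilon$. The trade-off is logarithmic for $d=4$, is the hyperbola $\rho\epsilon\asymp1/N$ for $d=3$, and is governed by $\exp(-\Theta((\epsilon\sqrt N)^{4/3}))$ for $d=2$.
- For data on a smooth domain in $\mathbb R^d$, we find the tolerance below which no radius gives coverage. The result is sharp for $d\ne3$ and within a factor $\log^2N$ for $d=3$.
- We deduce that, for $d\ge4$, optimal calibration reduces the overestimation of smooth risks from $N^{-1/d}$ to $(\log N/N)^{2/(d+1)}$.

## 2 Preliminaries

The sample space $\Omega$ is either a compact subset of $\mathbb R^d$ or the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Let $P$ be a probability measure on $\Omega$, and let $\widehat P=N^{-1}\sum_i\delta_{X_i}$ for distinct points $X_i\in\Omega$. We write $Pf=\int f\,dP$.

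**Definition 2.1 (Ambiguity set and covering radius).** For $\rho\ge0$ and $\epsilon\in[0,\infty]$, let
$$
\mathcal U(\rho,\epsilon)=\Big\{\mathrm{Law}(X+\Delta):\ X\sim\widehat P,\ \ \mathbb E|\Delta|^2\le\rho,\ \ \big|\mathbb E[\Delta\mid X]\big|\le\epsilon\ \text{ a.s.}\Big\}.
$$
Here $\Delta$ takes values in $\mathbb R^d$, and on the torus the sum is taken modulo $\mathbb Z^d$. The covering radius is
$$
\rho_N(\epsilon)=\inf\{\rho:P\in\mathcal U(\rho,\epsilon)\}\in[0,\infty].
$$

In $\mathbb R^d$ this is the ambiguity set of [18] with Euclidean cost. A fixed Mahalanobis cost changes only the constants below. The value $\rho_N(\infty)$ is the squared Wasserstein distance between $\widehat P$ and $P$. The link with regularization is as follows.

**Proposition 2.2 ([18, Proposition 3.2 and Remark 3.8]).** In $\mathbb R^d$, if $\epsilon^2\le\rho$, then
$$
\sup_{Q\in\mathcal U(\rho,\epsilon)}Q(\beta\cdot x)^2=\widehat P(\beta\cdot x)^2+\rho|\beta|^2+2\epsilon|\beta|\,\widehat P|\beta\cdot x|.
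$$

Our analysis starts from two dual bounds. Let $\mathcal V$ be the set of smooth functions $v$ on $\mathbb R^d$ with $D^2v\preceq4I$, and put $T_\epsilon v(x)=\max_{|b|\le\epsilon}v(x+b)$. On the torus, all test functions are periodic.

**Theorem 2.3 (Duality).** Let $0\le\epsilon<\infty$. The infimum defining $\rho_N(\epsilon)$ is attained when it is finite, and
$$
\rho_N(2\epsilon)\le8\epsilon^2+\sup_{v\in\mathcal V}\big\{Pv-\widehat P\,T_\epsilon v-\epsilon P|\nabla v|\big\}.\tag{2.1}
$$
For every smooth $u$ with $D^2u\preceq2I$,
$$
\rho_N(\epsilon)\ge(P-\widehat P)u-\epsilon\widehat P|\nabla u|.\tag{2.2}
$$

**Notation.** We write $h=N^{-1/d}$, and $|A|$ is the Lebesgue measure of a set $A$. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d$, $\Omega$, the density bound $\kappa$ below, and a failure probability $\eta$. A statement holds *typically* if, for every $\eta\in(0,1)$, its constants can be chosen so that it has probability at least $1-\eta$ for all $N\ge C$. This choice is uniform in deterministic parameters such as $\epsilon$. Any finite number of typical statements typically hold together.

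## 3 Sharp Coverage Regions

**Assumption 3.1.** From now on, $d\ge2$ and:

1. $\Omega$ is the torus or a *smooth domain*, meaning the closure of a bounded connected open set with $C^\infty$ boundary. We scale domains so that $\Omega\subset(0,1)^d$.
2. $X_1,\dots,X_N$ are independent with law $P$, whose density on $\Omega$ lies in $[1/\kappa,\kappa]$.

No smoothness of the density is assumed.

### 3.1 Coverage with Martingale Constraints

**Theorem 3.2 (Martingale matching).** On the torus, typically
$$
\rho_N(0)\asymp
\begin{cases}
N^{-1/2},&d=2,3,\\
\sqrt{\log N/N},&d=4,\\
N^{-2/d},&d\ge5.
\end{cases}
$$

Thus, for $d\ge5$, the mass of $P$ can be shared equally among the observations, with each observation exactly at the barycenter of its share, at a constant multiple of the unconstrained cost. This is impossible for $d=2,3,4$. Theorem 3.2 is the case $\epsilon=0$ of the next result.

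### 3.2 Coverage with Perturbed Martingale Constraints

For $d\ge3$, clip the tolerance by setting $\bar\epsilon=\min\{\max\{\epsilon,N^{-1/2}\},h\}$, and define
$$
\Phi_N(\epsilon)=
\begin{cases}
1/(N\bar\epsilon),&d=3,\\
N^{-1/2}\sqrt{\log(2h/\bar\epsilon)},&d=4,\\
N^{-2/d},&d\ge5.
\end{cases}
$$

**Theorem 3.3 (Radius versus tolerance).** Let $\Omega$ be the torus.

1. If $d\ge3$ and $\epsilon\in[0,\infty]$, then typically $\rho_N(\epsilon)\asymp\Phi_N(\epsilon)$.
2. If $d=2$ and $\epsilon=\tau N^{-1/2}$ with $0\le\tau\le(\log N)^{3/4}$, then typically
$$
c\exp(-C\tau^{4/3})\le\sqrt N\,\rho_N(\epsilon)\le C\exp(-c\tau^{4/3}).
$$

In the plane, once $\tau$ is a large multiple of $(\log N)^{3/4}$, the bottleneck matching of [11, 17] is admissible and the radius is $1/N$ up to logarithms.

A boundary creates an additional obstruction, because an observation very close to an extreme point cannot be the barycenter of mass $1/N$. Put
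$$
\epsilon_N=
\begin{cases}
N^{-1/2},&d=2,\\
N^{-1/2}(\log N)^{5/2},&d=3,\\
(\log N/N)^{2/(d+1)},&d\ge4.
\end{cases}
$$

**Theorem 3.4 (Euclidean data).** Let $\Omega$ be a smooth domain.

1. The conclusions of Theorem 3.3 hold under the additional condition $\epsilon\ge C\epsilon_N$.
2. Typically, $\rho_N(\epsilon)=\infty$ for all $\epsilon\le c\max\{N^{-1/2},(\log N/N)^{2/(d+1)}\}$.

*Sketch of proof.* Complete proofs are in the appendix. We split the sampling error in (2.1) at a spatial scale $r$. The transport budget pays for the finer fluctuations, and the gradient penalty pays for the coarser ones.

The almost sure constraint produces an $L^1$ penalty, so a test function could concentrate its gradient where the sample is least regular. A union bound over locations would lose logarithms. However, if $v\in\mathcal V$ has slope $L$ at one point, it has a comparable slope on a cone of length comparable to $L$. Large gradients therefore meet only large-scale averages of the sampling error, and these concentrate.

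Near the boundary the cones leave $\Omega$. There we represent $\Omega$ as the projection of a closed hypersurface in $\mathbb R^{d+2}$. Brownian motion on that hypersurface, run for time $t$, has bias $O(t)$ and spreads a point over volume $t^{(d+1)/2}$. Equating this volume with $\log N/N$ gives the threshold for $d\ge4$. ∎

## 4 Calibration of the DRO Model

Let $\mathcal S$ be the set of losses $\ell\in C^2(\mathbb R^d)$ with $|\nabla\ell|\le1$ on $\Omega$ and $\|D^2\ell\|\le1$ everywhere. We measure conservatism by
$$
\mathrm{Gap}(\rho,\epsilon)=\sup_{\ell\in\mathcal S}\Big\{\sup_{Q\in\mathcal U(\rho,\epsilon)}Q\ell-P\ell\Big\}.
$$

**Corollary 4.1 (Optimal calibration).** Let $\Omega$ be a smooth domain and $d\ge4$. Typically, the following statements hold.

1. For suitable constants $C,C'$, the choice $\epsilon=C\epsilon_N$, $\rho=C'\Phi_N(\epsilon)$ covers $P$ and satisfies $\mathrm{Gap}(\rho,\epsilon)\lesssim(\log N/N)^{2/(d+1)}$.
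2. Every covering pair, even one chosen from the data, satisfies $\mathrm{Gap}(\rho,\epsilon)\gtrsim(\log N/N)^{2/(d+1)}$.
3. Every covering Wasserstein ball satisfies $\mathrm{Gap}(\rho,\infty)\gtrsim N^{-1/d}$.

*Proof.* Taylor's formula gives $|Q\ell-\widehat P\ell|\le\epsilon+\rho/2$ for $Q\in\mathcal U(\rho,\epsilon)$. Under coverage this also applies to $P$, so the gap is at most $2\epsilon+\rho$. Part 1 follows from Theorem 3.4.

Conversely, translate $\widehat P$ by $\pm\min\{\epsilon,\sqrt\rho\}$ in the first coordinate, and average the resulting gaps for the losses $\pm x_1$. This gives $\mathrm{Gap}\ge\min\{\epsilon,\sqrt\rho\}$. By Theorem 3.4, coverage forces $\epsilon\gtrsim\epsilon_N$ and $\rho\ge\rho_N(\infty)\gtrsim h^2$. ∎

**Example 4.2 (Least squares).** The pair in Corollary 4.1 satisfies $\epsilon^2\le\rho$ for large $N$. By Proposition 2.2, the calibrated objective is Tikhonov regularization plus an input-gradient penalty. The coverage criterion thus selects this regime among those described in [18].

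## 5 Closing Remarks

The martingale constraint moves the critical dimension of optimal matching from two to four. In high dimension it shrinks the ambiguity set substantially while preserving coverage at the Wasserstein rate. The exact logarithmic order of the boundary threshold in dimension three remains open, and our constants are not explicit. Coverage is also a requirement about all losses at once. For a fixed parametric model, other criteria can justify smaller radii [5].

## A Organization of the Appendix

- Appendix B proves Theorem 2.3.
- Appendix C proves the upper bounds in Theorems 3.3 and 3.4.
- Appendix D proves the lower bounds, including Theorem 3.4(2).
- Appendix E contains four lemmas used in Appendices C and D.

A dyadic number is an integer power of two. Dyadic cubes are the usual half-open subcubes of $[0,1)^d$. A cube $R$ has side $s_R$, lower corner $x_R$ and parent $R^+$. An $r$-cell is a dyadic cube of side $r$. For $m\ge1$, put
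$$
\omega(m)=m^{-1/2}\ \ (d\le3),\qquad\omega(m)=\sqrt{\frac{1+\log m}{m}}\ \ (d=4),\qquad\omega(m)=m^{-2/d}\ \ (d\ge5).
$$

## B Duality Result

*Proof of Theorem 2.3.* Taking expectations in $u(X+\Delta)\le u(X)+\nabla u(X)\cdot\Delta+|\Delta|^2$ gives (2.2).

Let $\Pi$ be the convex set of laws of $(I,\Delta)$ such that $I$ is uniform on $\{1,\dots,N\}$, $X_I+\Delta\sim P$, and $\mathbb E|\Delta|^2<\infty$. The sublevel sets of $\mathbb E|\Delta|^2$ in $\Pi$ are weakly compact. On each of them the means $b_i=\mathbb E[\Delta\mid I=i]$ are continuous, by uniform integrability. This proves attainment. It also shows that the least cost with prescribed means $(b_i)$ is a proper, convex, lower semicontinuous function of $(b_i)$.

Apply the Fenchel–Moreau theorem to this function, and then the minimax theorem on the compact set $\{\max_i|b_i|\le2\epsilon\}$. We obtain
$$
\rho_N(2\epsilon)=\sup_\alpha\Big\{\Psi(\alpha)-\frac{2\epsilon}N\sum_i|\alpha_i|\Big\},\qquad\Psi(\alpha)=\inf_\Pi\mathbb E\big[|\Delta|^2+\alpha_I\cdot\Delta\big].
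$$
The value $\Psi(\alpha)$ is an ordinary transport cost for the continuous function
$$
c_\alpha(i,y)=\min\{|\Delta|^2+\alpha_i\cdot\Delta:\ X_i+\Delta=y\}.
$$
Kantorovich duality gives $\Psi(\alpha)=\sup_\lambda\{Pu-N^{-1}\sum_i\lambda_i\}$, where $u=\min_i\{\lambda_i+c_\alpha(i,\cdot)\}$. On $\mathbb R^d$, the function $u-|y|^2$ is an infimum of affine functions. Hence $u=|y|^2-f$ with $f$ convex. Also $T_{2\epsilon}u(X_i)\le\lambda_i+2\epsilon|\alpha_i|+4\epsilon^2$. Therefore
$$
\rho_N(2\epsilon)\le4\epsilon^2+\sup_u\{Pu-\widehat P\,T_{2\epsilon}u\},\tag{B.1}
$$
where the supremum is over functions of this form.

Given such a $u$, let $v(x)=\max_{|b|\le\epsilon}\{u(x+b)-2|b|^2\}$. The function
$$
v(x)-2|x|^2=\max_{|b|\le\epsilon}\{-f(x+b)-|x-b|^2\}
$$
is concave, being a partial maximum of a jointly concave function. Clearly $T_\epsilon v\le T_{2\epsilon}u$. If $v$ is differentiable at $x$ and $|b|\le\epsilon$, then
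$$
u(x)\le v(x+b)+2\epsilon^2\le v(x)+\nabla v(x)\cdot b+4\epsilon^2.
$$
Minimizing over $b$ gives $u\le v-\epsilon|\nabla v|+4\epsilon^2$ almost everywhere. Insert these bounds in (B.1). The mollifications of $v$ belong to $\mathcal V$ and converge to $v$ locally uniformly and in $W^{1,1}_{\rm loc}$, which proves (2.1). ∎

## C Proof Details of the Upper Bounds

The expression in (2.1) is unchanged when a constant is added to $v$. Throughout this section we therefore assume $\int_\Omega v=0$, and we write
$$
G=\int_\Omega|\nabla v|.
$$
By the Poincaré inequality and the Sobolev extension theorem, $v|_\Omega$ has an extension $\tilde v$ to the unit cube with $\|\tilde v\|_{W^{1,1}}\lesssim G$. Let $v_R$ be the mean of $\tilde v$ on a dyadic cube $R$.

Fix dyadic numbers $h\le r\le\delta\le1$. On the torus, take $\delta=1$ and $D=\Omega$. On a domain, let $D$ be the union of the $\delta$-cells at distance at least $\delta$ from $\mathbb R^d\setminus\Omega$. Put $\nu=1_D(P-\widehat P)$ and
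$$
a=a(r)=\begin{cases}r\,\omega(Nr^d),&d\ge3,\\N^{-1/2}(\log(1/r))^{3/4},&d=2.\end{cases}
$$
For $d\ge3$, the definition of $\omega$ gives
$$
Na^2r^{d-2}\ge1,\qquad a\lesssim h.\tag{C.1}
$$

### C.1 The interior

**Proposition C.1.** Assume one of the following:

1. $d\ge3$ and, if $\Omega$ is a domain, $Na^2\delta^{d-2}\ge\log N$;
2. $d=2$, $N^{-1/100}\le r\le1/4$ and, if $\Omega$ is a domain, $\delta=r$.

Then typically $\nu(v)\lesssim a(G+r)$ simultaneously for all $v\in\mathcal V$.

*Proof.* Let $Q$ range over the $r$-cells in $D$, and put $L_Q=\max_{\overline Q}|\nabla v|$. The function $(v-v_Q)/(L_Q+2r)$ belongs to the class in Lemma E.2. With $Y_Q$ as in that lemma,
$$
\nu(v)\le\sum_Q(L_Q+2r)|Q|Y_Q+\sum_Qv_Q\nu(Q).\tag{C.2}
$$
We will use two elementary bounds, in which $L$ ranges over the dyadic numbers with $L\ge r$:
$$
L_Q\le r+2\sum_LL\,1_{\{L_Q\ge L\}},\qquad\sum_LL\,\big|\{x\in\Omega:|\nabla v(x)|\ge L/4\}\big|\lesssim G.\tag{C.3}
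$$
Steps 1–3 treat $d\ge3$.

*Step 1: reduction to a random weight.* With the convention $v_{R^+}=0$ for the unit cube,
$$
\sum_Qv_Q\nu(Q)=\sum_{s_R\ge r}(v_R-v_{R^+})\nu(R).
$$
For $s_R<1$, the Poincaré inequality gives $|v_R-v_{R^+}|\lesssim s_R^{1-d}\int_{R^+}|\nabla\tilde v|$. For the unit cube, $|v_R|\lesssim G$.

On the torus, the only term with $s_R\ge\delta$ vanishes. On a domain, the hypothesis and (C.1) give $N\delta^d\gtrsim\log N$. Lemma E.1 and a union bound over at most $2N$ cubes show that typically $|\nu(R)|\lesssim(s_R^d\log N/N)^{1/2}$ whenever $s_R\ge\delta$. These cubes then contribute at most
$$
C\delta^{1-d/2}(\log N/N)^{1/2}G\lesssim aG.
$$

For the other terms, define on $D$ the weight
$$
\Xi=\sum_QY_Q1_Q+\sum_{R\subset D,\ r\le s_R<\delta}s_R^{1-d}|\nu(R)|\,1_{R^+},
$$
which does not depend on $v$. We have shown that typically
$$
\nu(v)\lesssim aG+\sum_Q(L_Q+r)\int_Q\Xi.\tag{C.4}
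$$
Lemma E.2, the bound $\mathbb E|\nu(R)|\lesssim(s_R^d/N)^{1/2}$ and (C.1) give $\mathbb E\,\Xi(x)\lesssim a$ for every $x\in D$.

*Step 2: concentration of its averages.* Let $S\subset D$ be a dyadic cube of side $s\in[r,\delta]$, and let $\Xi_S$ be the mean of $\Xi$ on $S$. Adding or removing mass $1/N$ at a point $x$ changes $\Xi_S$ by at most
$$
b(x)=\frac CN\sum_{S'\supseteq S}s_{S'}^{1-d}1_{S'}(x),
$$
where the sum is over dyadic cubes. To see this, note that the terms with $Q\subset S$ or $R^+\subset S$ change only if $x\in S$. Their total change is at most $CN^{-1}s^{-d}\sum_{s'\le s}s'\lesssim s^{1-d}/N$, with $s'$ dyadic. Every other term that contributes to $\Xi_S$ has $R^+\supset S$, and is accounted for by $S'=R^+$.

Since $d\ge3$, we have $\|b\|_\infty\lesssim s^{1-d}/N$ and $NPb^2\lesssim s^{2-d}/N$. Put $\gamma_s=Na^2s^{d-2}$, so that $\gamma_s\ge s/r$ by (C.1). Apply Lemma E.1 with $y=\lambda\gamma_s$ and use $a\lesssim s$. For some constant $A$,
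$$
\Pr(\Xi_S>A\lambda a)\le2\exp(-\lambda\gamma_s)\qquad(\lambda\ge1).\tag{C.5}
$$
In particular,
$$
\mathbb E(\Xi_S-2Aa)_+\lesssim a\exp(-s/r).\tag{C.6}
$$

*Step 3: summation over gradient levels.* For dyadic $L\ge r$, let $\mathcal D_L$ be the family of dyadic cubes in $D$ of side $\min\{L,\delta\}$. Let $\mathcal R_L\subset\mathcal D_L$ consist of those whose closure contains a point where $|\nabla v|\ge L$. By (C.3),
$$
\sum_Q(L_Q+r)\int_Q\Xi\le2r\int_D\Xi+2\sum_LL\sum_{S\in\mathcal R_L}|S|\,\Xi_S.
$$
The first term has expectation $O(ar)$. In the second, use $\Xi_S\le2Aa+(\Xi_S-2Aa)_+$. By Lemma E.3 and (C.3), the part $2Aa$ contributes $O(aG)$.

On a domain, (C.5) and $\gamma_\delta\ge\log N$ show that, with probability at least $1-2/N$, we have $\Xi_S\le2Aa$ for all $\delta$-cells $S\subset D$. On the torus, periodicity and $D^2v\preceq4I$ imply $|\nabla v|\le4\sqrt d$, and $\delta=1$. In both cases the remaining contribution is at most
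$$
2\sum_{r\le L\le4\sqrt d\,\delta}L\sum_{S\in\mathcal D_L}|S|\,(\Xi_S-2Aa)_+.
$$
This quantity does not depend on $v$. By (C.6), its expectation is at most $Ca\sum_LL\exp(-cL/r)\lesssim ar$. Markov's inequality and (C.4) complete the proof for $d\ge3$.

*Step 4: the plane.* Lemma E.2 gives $\mathbb EY_Q\lesssim N^{-1/2}$. Lemma E.1 with $b=C(Nr)^{-1}1_Q$ and a union bound then give, typically,
$$
\max_QY_Q\lesssim\sqrt{\log(1/r)/N}\le a.
$$
Lemma E.3 with $s=r$, together with (C.3), gives $\sum_QL_Q|Q|\lesssim G+r$. This bounds the first sum in (C.2).

The function equal to $v_R$ on each $r$-cell $R$ of the unit square, and to zero outside the square, has total variation $O(\|\tilde v\|_{W^{1,1}})=O(G)$. By the coarea formula and Lemma E.4(1), the second sum in (C.2) is typically $O(aG)$. ∎

### C.2 The boundary layer

Let $\Omega$ be a smooth domain and $\chi=1_{\Omega\setminus D}$. Set $t=\epsilon_N$ if $d\ne3$, and $t=\epsilon_N/\log N$ if $d=3$. Then
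$$
t\ge N^{-1/2},\qquad Nt^{(d+1)/2}\gtrsim\log N.
$$

**Proposition C.2.** There is a constant $C_1$ such that, if $\delta\ge t^{3/4}$, then typically
$$
P(\chi v)-\widehat P(\chi T_\epsilon v)\lesssim t(G+\delta)
$$
simultaneously for all $v\in\mathcal V$ and $\epsilon\ge C_1t$.

*Proof.* We use heat smoothing, as in [3], but on an auxiliary manifold.

*Step 1: the lift.* Choose a smooth function $F$ on $\mathbb R^d$ that is positive in the interior of $\Omega$, is negative outside $\Omega$, and has nonzero gradient on $\partial\Omega$. Then
$$
\mathcal M=\{(x,y)\in\mathbb R^d\times\mathbb R^2:|y|^2=F(x)\}
$$
is a compact connected hypersurface of dimension $d+1$ without boundary. Give it normalized surface measure. The projection of this measure to $\Omega$ has density proportional to $(4F+|\nabla F|^2)^{1/2}$, which is bounded above and below. We identify functions on $\Omega$ with functions on $\mathcal M$ that are invariant under rotations of $y$.

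Let $H_s=\exp(s\Delta_{\mathcal M})$ be the heat semigroup, which preserves this invariance. For $s\le1$ its kernel is at most $Cs^{-(d+1)/2}\exp(-c|z-z'|^2/s)$ [19]. As $s\to\infty$, the kernel converges to $1$ uniformly and exponentially fast.

For an ambient function, $\Delta_{\mathcal M}$ is the tangential trace of the Hessian plus the derivative along the mean curvature vector, which is bounded. Hence $\Delta_{\mathcal M}v\le C(1+|\nabla v|)$. For the same reason, the displacement of the associated diffusion at time $t$ has mean at most $C_1t$ in norm and second moment $O(t)$. Expanding $v$ about the mean position and using $D^2v\preceq4I$, we get
$$
H_tv\le T_\epsilon v+Ct\qquad(\epsilon\ge C_1t).\tag{C.7}
$$

*Step 2: localization.* For some constant $C_2$, the set $\{\chi=1\}$ lies in $\{|y|^2\le C_2\delta\}$. Let $\psi=\zeta(|y|^2/(C_2\delta))$, where $\zeta$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,4]$ and to $0$ on $[5,\infty)$. Put $g=\psi v$.

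We have $|\Delta_{\mathcal M}\psi|\lesssim1/\delta$. The unit normal $n$ is proportional to $(-\nabla F,2y)$, and the ambient gradients of $|y|^2$ and $v$ are orthogonal. Therefore
$$
\big|\nabla_{\mathcal M}|y|^2\cdot\nabla_{\mathcal M}v\big|=\big|\langle(0,2y),n\rangle\langle(\nabla v,0),n\rangle\big|\lesssim|y|^2|\nabla v|,
$$
so $|\nabla_{\mathcal M}\psi\cdot\nabla_{\mathcal M}v|\lesssim|\nabla v|$. It follows that
$$
\Delta_{\mathcal M}g\le C\big(1+|\nabla v|+|v|/\delta\big)1_{\{F\le5C_2\delta\}}.
$$
The layer $\{x\in\Omega:F(x)\le5C_2\delta\}$ has measure $O(\delta)$. By the trace inequality on parallel surfaces, the integral of $|v|$ over it is $O(\delta\|v\|_{W^{1,1}(\Omega)})=O(\delta G)$. Since $\Delta_{\mathcal M}g$ has integral zero, the one-sided bound yields
$$
\|\Delta_{\mathcal M}g\|_1\lesssim G+\delta.\tag{C.8}
$$

The sets $\{\chi=1\}$ and $\{\psi\ne1\}$ are at distance at least $\sqrt{C_2\delta}$. Since $\delta/t\ge t^{-1/4}$, the kernel bound gives $|H_t(v-g)|\lesssim tG$ on $\{\chi=1\}$. Combining this with (C.7),
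$$
P(\chi v)-\widehat P(\chi T_\epsilon v)\le P\big(\chi(g-H_tg)\big)+(P-\widehat P)(\chi H_tg)+Ct(1+G)\widehat P\chi.
$$
The first term is at most $Ct\|\Delta_{\mathcal M}g\|_1$. By Markov's inequality, typically $\widehat P\chi\lesssim\delta$. It remains to bound the middle term.

*Step 3: the smoothed sample.* Lift each $X_i$ to $\mathcal M$ using an independent uniform direction for $y$. The lifted law has bounded density. Let $\mu$ be $\chi$ times the difference between this law and the lifted empirical measure. With $\bar g$ the mean of $g$ on $\mathcal M$,
$$
(P-\widehat P)(\chi H_tg)=\bar g\,\mu(1)-\int_{\mathcal M}w\,\Delta_{\mathcal M}g,\qquad w=\int_t^\infty\big(H_s\mu-\mu(1)\big)\,ds.
$$
Here $|\bar g|\lesssim G$ and $\mathbb E|\mu(1)|\le N^{-1/2}\le t$.

For $t\le s\le1$, put $n_s=Ns^{(d+1)/2}$ and $q=2+\log(1/s)$, so that $q\lesssim n_s$. At each point, $H_{s/2}\mu$ is an average of $N$ independent centered variables whose size and variance are both $O(s^{-(d+1)/2})$. Bernstein's inequality bounds its $L^q$ norm in probability by $C\sqrt{q/n_s}$. The kernel bound and Jensen's inequality give
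$$
\|H_{s/2}\|_{L^q\to L^\infty}\le\big(Cs^{-(d+1)/2}\big)^{1/q}\lesssim1.
$$
Thus $\mathbb E\|H_s\mu\|_\infty\lesssim\sqrt{q/n_s}$. Using exponential convergence for $s\ge1$, we conclude that
$$
\mathbb E\|w\|_\infty\lesssim N^{-1/2}\Big(1+\int_t^1s^{-(d+1)/4}\sqrt{2+\log(1/s)}\,ds\Big)\lesssim t.
$$
Indeed, the integral is $O(1)$ for $d=2$, is $O(\log^{3/2}N)$ for $d=3$, and is $O(t^{1-(d+1)/4}\sqrt{\log N})$ for $d\ge4$. Markov's inequality and (C.8) finish the proof. ∎

### C.3 Choice of the scales

*The layer width.* On a domain, suppose that $a\ge\epsilon_N$. For $d=2$, take $\delta=r$, with $r$ as in Proposition C.1. For $d\ge3$, let $\delta$ be the least dyadic number with $\delta\ge r$ and $Na^2\delta^{d-2}\ge\log N$. In both cases $t^{3/4}\le\delta\le1$ for large $N$. We claim that
$$
t\delta\lesssim ar.\tag{C.9}
$$
This is clear if $\delta=r$. Otherwise $d\ge3$ and $\delta\le2(\log N/(Na^2))^{1/(d-2)}$, and there are three cases.

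- For $d=3$, we have $Na^2=1/r$. Hence $t\delta\le2rt\log N\le2ar$.
- For $d=4$, we have $t\delta\le2(t/a)\sqrt{\log N/N}$. If $a\ge t\sqrt{\log N}$, this is at most $2N^{-1/2}\le2ar$. Otherwise (C.1) gives $r\ge N^{-1/2}/a\ge N^{-1/8}$, and then $ar\gtrsim\sqrt{\log N/N}$.
- For $d\ge5$, we have $\log N/(Na^2)\le t^{(d-3)/2}$. Hence $t\delta\le2t^{4/3}\lesssim N^{-2/d}=ar$.

Now use $T_\epsilon v\ge v$ on $D$. Propositions C.1 and C.2, with (C.9), give typically
$$
Pv-\widehat P\,T_\epsilon v\le C_3a(G+r)\qquad\text{for all }v\in\mathcal V,\ \epsilon\ge C_1a.
$$
On the torus this follows from Proposition C.1 alone, without the condition $a\ge\epsilon_N$. Since $P|\nabla v|\ge G/\kappa$, the penalty in (2.1) absorbs $C_3aG$ once $\epsilon\ge\kappa C_3a$. Also $a^2\lesssim ar$. Thus, for a constant $C_4$ independent of $r$, typically
$$
\rho_N(C_4a)\lesssim ar.\tag{C.10}
$$
On the torus, (2.1) with $\epsilon=0$, the bound $|\nabla v|\le4\sqrt d$ and Lemma E.2 for the unit cube also give, typically,
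$$
\rho_N(0)\lesssim\omega(N).\tag{C.11}
$$

*The case $d\ge3$.* Given $\epsilon$, let $r$ be the least dyadic number in $[h,1]$ with $C_4a(r)\le\epsilon$, and suppose first that it exists. Either $r<2h$ or $C_4a(r/2)>\epsilon$. In view of (C.1), both cases give $a\asymp\bar\epsilon$. On a domain, $\epsilon\ge C\epsilon_N$ therefore ensures $a\ge\epsilon_N$ when $C$ is large.

For $d=3$ we have $ar=1/(Na)$, and for $d\ge5$ we have $ar=N^{-2/d}$. For $d=4$, put $m=Nr^4$. Then $a\lesssim hm^{-1/8}$, so $1+\log m\lesssim\log(2h/\bar\epsilon)$. In all cases $ar\lesssim\Phi_N(\epsilon)$. Since $\rho_N$ is nonincreasing, (C.10) gives the upper bound.

If no such $r$ exists, then $\epsilon\lesssim\omega(N)$. For large $N$ this is excluded on a domain by $\epsilon\ge C\epsilon_N$. On the torus it implies $\Phi_N(\epsilon)\asymp\omega(N)$, and (C.11) applies.

*The case $d=2$.* Fix a small $c_0\le1/200$. If $\tau$ exceeds a large constant, choose a dyadic $r$ with
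$$
c_0\tau^{4/3}\le\log(1/r)\le2c_0\tau^{4/3}.
$$
Then $N^{-1/100}\le r\le1/4$, $a\ge\epsilon_N$ and $C_4a\le\epsilon$. By (C.10), $\sqrt N\rho_N(\epsilon)\lesssim\tau\exp(-c_0\tau^{4/3})$, which is the required bound. Smaller values of $\tau$ need only be considered on the torus, where (C.11) applies. ∎

## D Proof Details of the Lower Bounds

Balls of radius $ch$ around the observations have total $P$-mass at most $1/2$. Hence, for every $\epsilon$ and every sample,
$$
\rho_N(\epsilon)\gtrsim h^2.\tag{D.1}
$$
This settles $d\ge5$. It also settles $d=3,4$ whenever $h/\bar\epsilon$ is bounded by a constant. In these two dimensions we may therefore assume that $h/\bar\epsilon$ is large, and in particular that $\epsilon\le\bar\epsilon$.

Fix a dyadic cube $R_0$ of side $s_0\le1/4$ whose closure lies in the interior of $\Omega$. Fix also a nonzero smooth function $\varphi$ with compact support in $(0,1)^d$. For a dyadic cube $Q\subset R_0$ of side at least $h$, put
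$$
\varphi_Q(x)=\varphi\big((x-x_Q)/s_Q\big),\qquad\xi_Q=\sqrt{N/|Q|}\,(P-\widehat P)\varphi_Q.
$$
The density bounds give $\mathbb E\xi_Q^2\asymp1$, and $N|Q|\ge1$ gives $\mathbb E\xi_Q^4\lesssim1$. Consequently $\mathbb E|\xi_Q|\gtrsim1$.

### D.1 Dimension three

In (2.2), take $u=cr^2\sum_Q\operatorname{sign}(\xi_Q)\varphi_Q$, summing over the $r$-cells in $R_0$. Then $|\nabla u|\lesssim r$. The variable $(P-\widehat P)u$ has mean at least $c\sqrt{r/N}$, and its variance is $O(r^4/N)$ by Lemma E.1. If $r$ is below a small constant, Chebyshev's inequality gives typically
$$
\rho_N(\epsilon)\ge c\sqrt{r/N}-C\epsilon r.
$$
Let $r$ be the largest dyadic number below $c_0/(N\bar\epsilon^2)$, with $c_0$ small. Since $h/\bar\epsilon$ is large, $r\ge h$. We obtain $\rho_N(\epsilon)\gtrsim1/(N\bar\epsilon)$. ∎

### D.2 Dimension four

We adapt the stopping construction for planar matching [1, 23], stopping the Hessian in place of the gradient. Let $r$ be the largest dyadic number below $s_0N^{-1/2}/\bar\epsilon$. List the dyadic numbers in $[h,r]$ as $s_1>\dots>s_J$. Then $J\asymp\log(2h/\bar\epsilon)$ is large, and $\epsilon r\le N^{-1/2}$. For $0\le k\le J$, put
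$$
u_k=\sum_{j\le k}\ \sum_{Q\subset R_0,\ s_Q=s_j}s_j^2\xi_Q\varphi_Q.
$$

Fix $x\in R_0$, and let $Q_j$ be the $s_j$-cell containing it. For $l<k$, each entry of $D^2(u_k-u_l)(x)$ equals $\sqrt N(P-\widehat P)f$ for a deterministic function $f$ with
$$
|f|\lesssim\sum_{l<j\le k}s_j^{-2}1_{Q_j}.
$$
The cubes are nested, so $Pf^2\lesssim k-l$ and $Pf^4\lesssim s_k^{-4}\le N$. Thus $\mathbb E\|D^2(u_k-u_l)(x)\|^4\lesssim(k-l)^2$. The maximal inequality for partial sums with such fourth moments [4, Theorem 10.2] gives, for $\Lambda\ge1$,
$$
\Pr\Big(\max_k\|D^2u_k(x)\|>\Lambda\sqrt J\Big)\lesssim\Lambda^{-4}.
$$
The oscillation of $D^2u_k$ on $Q_k$ is at most $C\sum_{j\le k}(s_k/s_j)|\xi_{Q_j}|\lesssim\max_j|\xi_{Q_j}|$. By a union bound, this maximum obeys the same tail estimate.

Call a cube of side $s_k$ *good* if, for each $l\le k$, we have $\|D^2u_l\|\le\Lambda\sqrt J$ throughout the $s_l$-cell containing it. Each cube fails to be good with probability $O(\Lambda^{-4})$. Fix $\Lambda$ large. The Cauchy–Schwarz inequality then gives $\mathbb E[\xi_Q^21_{\{Q\text{ good}\}}]\gtrsim1$. Define
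$$
u=\frac1{\Lambda\sqrt J}\sum_{Q\text{ good}}s_Q^2\xi_Q\varphi_Q.
$$
The good cubes containing a given point form an initial segment of the levels, so $\|D^2u\|\le1$. Since $d=4$,
$$
\mathbb E(P-\widehat P)u=\frac1{\Lambda\sqrt{JN}}\sum_Q|Q|\,\mathbb E\big[\xi_Q^21_{\{Q\text{ good}\}}\big]\gtrsim\sqrt{J/N}.
$$
Also $\mathbb E[\widehat P(Q)^2]\lesssim|Q|^2$, which gives
$$
\mathbb E\widehat P|\nabla u|\lesssim\sum_Qs_Q\,\mathbb E\big[|\xi_Q|\widehat P(Q)\big]\lesssim r.
$$

Let $Z$ be the supremum of the right side of (2.2) over smooth functions supported in $R_0$ with $\|D^2u\|\le1$. We have proved $\mathbb EZ\ge c\sqrt{J/N}-CN^{-1/2}$. These functions and their gradients are uniformly bounded, so Lemma E.1 gives $\operatorname{Var}Z\lesssim1/N$. Since $J$ is large, typically $\rho_N(\epsilon)\ge Z\gtrsim\sqrt{J/N}$. ∎

### D.3 Dimension two

Let $r$ be the largest dyadic number below $\exp(-C_0(1+\tau)^{4/3})$, with $C_0$ large. If $r<N^{-1/100}$, then (D.1) gives $\sqrt N\rho_N(\epsilon)\gtrsim r^{50}$, which suffices.

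Otherwise, take the set $A\subset R_0$ from Lemma E.4(2). Let $\psi$ be the convolution of $1_A$ with a standard mollifier of radius $r$. Both $\psi-1_A$ and $\nabla\psi$ vanish outside $O(\operatorname{Per}(A)/r)$ cells. On a given cell, $\psi-1_A$ is one of at most $2^9$ deterministic functions bounded by $1$.

By Lemma E.1 and a union bound, typically all these functions have $(P-\widehat P)$-integral $O(r\sqrt{\log(1/r)/N})$, and all cells have $\widehat P$-mass $O(r^2)$. In particular, $\widehat P|\nabla\psi|\lesssim\operatorname{Per}(A)$. Applying (2.2) to one of $\pm cr^2\psi$ gives
$$
\sqrt N\rho_N(\epsilon)\ge cr^2\operatorname{Per}(A)\Big[c\big(\log\tfrac1r\big)^{3/4}-C\big(\log\tfrac1r\big)^{1/2}-C\tau\Big]\gtrsim r^3.
$$
The last step uses the choice of $C_0$ and $\operatorname{Per}(A)\ge4r$. ∎

### D.4 Proof of Theorem 3.4(2)

If $\rho_N(\epsilon)<\infty$, then conditional Jensen's inequality gives, for every convex $f$,
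$$
Pf\ge\frac1N\sum_i\min_{|b|\le\epsilon}f(X_i+b).\tag{D.2}
$$
Taking $f=\pm x_1$ and using the central limit theorem shows that typically $\epsilon\gtrsim N^{-1/2}$.

At a point of $\Omega$ farthest from the origin, $\Omega$ is contained in a tangent ball. After the radius is doubled, the contact is unique and nondegenerate. Hence $\Omega$ is contained in a tangent ball of this doubled radius at every nearby boundary point $p$. It also contains a tangent ball of fixed radius at $p$.

Let $n_p$ be the outer normal. For small $\sigma$, the cap $\{x\in\Omega:n_p\cdot(p-x)\le\sigma\}$ therefore has diameter $O(\sqrt\sigma)$ and volume of order $\sigma^{(d+1)/2}$. We can choose at least $c\sigma^{-(d-1)/2}$ disjoint caps of this form.

Set $N\sigma^{(d+1)/2}=\lambda\log N$, and suppose that $\epsilon\le\sigma/4$. Apply (D.2) to $f(x)=(\sigma-n_p\cdot(p-x))_+$. The left side is $O(\sigma\lambda\log N/N)$. Each observation in the cap of height $\sigma/2$ contributes at least $\sigma/(4N)$ to the right side. Thus each of these smaller caps contains at most $C_5\lambda\log N$ observations, with $C_5$ independent of $\lambda$.

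The count in a smaller cap is binomial with success probability $q\asymp\lambda\log N/N$. It equals $k$ with probability at least $(Nq/k)^k(1-q)^N$. For large $N$ it therefore exceeds $C_5\lambda\log N$ with probability at least $N^{-C\lambda}$. Multinomial counts are negatively associated [14], so the probability that no count exceeds this level is at most
$$
\exp\big(-c\sigma^{-(d-1)/2}N^{-C\lambda}\big).
$$
This tends to zero for a small fixed $\lambda$. Hence $\rho_N(\sigma/4)=\infty$ with probability tending to one. ∎

## E Useful Technical Lemmas

**Lemma E.1 (Bernstein bound for differences).** Suppose that $Z=Z(X_1,\dots,X_N)$ changes by at most $b(x)+b(x')$ when one argument changes from $x$ to $x'$, where $b\ge0$. Then $\operatorname{Var}Z\lesssim NPb^2$. For $y>0$, with probability at least $1-2\exp(-y)$,
$$
|Z-\mathbb EZ|\lesssim\sqrt{yNPb^2}+y\|b\|_\infty.
$$

*Proof.* The $i$th increment of the Doob martingale is at most $b(X_i)+Pb$ in absolute value. It is therefore bounded by $2\|b\|_\infty$ and has conditional variance at most $4Pb^2$. Apply Freedman's inequality [10]. ∎

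The next lemma is classical for $d\ne4$. In dimension four, the entropy integral loses a factor $\sqrt{\log m}$, which we avoid by passing to Moreau envelopes. This device has also been used for convex regression in [24]. We prove the version needed here.

**Lemma E.2 (Fluctuations on one cell).** Let $Q\subset\Omega$ be an $r$-cell with $m=Nr^d\ge1$. Let $\mathcal F_Q$ consist of the $1$-Lipschitz functions $g$ on $\overline Q$ that vanish somewhere and for which $g-|x|^2/r$ is concave. Then
$$
Y_Q=|Q|^{-1}\sup_{g\in\mathcal F_Q}\big|(P-\widehat P)(g1_Q)\big|\qquad\text{satisfies}\qquad\mathbb EY_Q\lesssim r\,\omega(m).
$$

*Proof.* Write $g(x_Q+ry)=r(|y|^2-f(y))$. Both $f$ and $|y|^2$ belong to the class $\mathcal C$ of convex functions on $[0,1]^d$ with supremum norm and Lipschitz constant at most some $A=A(d)$. Put
$$
\mu(f)=|Q|^{-1}(P-\widehat P)\big(f((\cdot-x_Q)/r)1_Q\big).
$$
It suffices to prove $\mathbb E\sup_{\mathcal C}|\mu(f)|\lesssim\omega(m)$.

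Extend each $f\in\mathcal C$ to an $A$-Lipschitz convex function on $\mathbb R^d$. Its Moreau envelope $w_f(z)=\min_y\{f(y)+|y-z|^2/2\}$ is $A$-Lipschitz and has a $1$-Lipschitz gradient. At $z=y+\nabla f(y)$ the minimum is attained at $y$. Hence, for $f_1,f_2\in\mathcal C$ and almost every $y$,
$$
(f_1-f_2)(y)\le(w_{f_1}-w_{f_2})\big(y+\nabla f_1(y)\big).
$$
The map $y\mapsto y+\nabla f_1(y)$ does not decrease distances, so the image of Lebesgue measure under it has density at most $1$. Exchanging the two functions gives
$$
\|f_1-f_2\|_{L^2([0,1]^d)}\lesssim\|w_{f_1}-w_{f_2}\|_{L^2([-A,1+A]^d)}.
$$
After multiplication by a fixed cutoff, the envelopes form a bounded subset of $H^2$ on a larger torus. In Fourier coordinates they lie in an ellipsoid with at most $Cs^{-d/2}$ semiaxes of length at least $s$, for every $s>0$.

We use two published results.

- By the ellipsoid theorem [23, Section 4.1], such an ellipsoid has partitions $\mathcal A_n$ with at most $2^{2^n}$ parts and $\sup_x\sum_n(2^{2n/d}\operatorname{diam}A_n(x))^2\lesssim1$. Here $A_n(x)$ is the part containing $x$.
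- By Bronshtein's theorem [7], $\mathcal C$ has a partition into at most $\exp(C2^{kd})$ sets of uniform diameter at most $4^{-k}$.

Pull $\mathcal A_{kd}$ back to $\mathcal C$, intersect the two partitions, and choose one representative in each part. This gives maps $\pi_k:\mathcal C\to\mathcal C$ with at most $\exp(C2^{kd})$ values, such that
$$
\|f-\pi_kf\|_\infty\le4^{-k},\qquad\sum_{k\ge0}16^k\|f-\pi_kf\|_2^2\lesssim1.
$$

Put $f_k=\pi_kf-\pi_{k-1}f$, with $\pi_{-1}f=0$. Apply Lemma E.1 with $y=\lambda2^{kd}$, and take a union bound over $k$ and all possible increments. Integrating over $\lambda$ gives a random variable $W$ with $\mathbb EW\lesssim1$ such that, for all $f$ and $k$,
$$
|\mu(f_k)|\le W\Big(\|f_k\|_2\sqrt{2^{kd}/m}+2^{k(d-2)}/m\Big).
$$
Sum up to the largest $k_1$ with $2^{k_1d}\le m$. The remainder $\mu(f-\pi_{k_1}f)$ is at most $4^{-k_1}(P+\widehat P)(Q)/|Q|$ in absolute value. By Cauchy–Schwarz,
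$$
\mathbb E\sup_{\mathcal C}|\mu(f)|\lesssim m^{-1/2}\Big(\sum_{k\le k_1}2^{k(d-4)}\Big)^{1/2}+\frac1m\sum_{k\le k_1}2^{k(d-2)}+m^{-2/d}\lesssim\omega(m).\qquad∎
$$

**Lemma E.3 (Large gradients occupy volume).** Let $v\in\mathcal V$ and $s\le\min\{L,1\}$. Let $\mathcal R$ be a family of $s$-cells, each of whose closures contains a point $x$ with $|\nabla v(x)|\ge L$ and $B(x,s)\subset\Omega$. The last condition is void on the torus. Then
$$
\sum_{S\in\mathcal R}|S|\lesssim\big|\{y\in\Omega:|\nabla v(y)|\ge L/4\}\big|.
$$

*Proof.* Let $\theta$ be a unit vector with $\theta\cdot\nabla v(x)\le-L/2$. For $0\le\lambda\le s/16$,
$$
\theta\cdot\nabla v(x+\lambda\theta)\le-L/2+4\lambda\le-L/4.
$$
These points fill a cone of volume at least $cs^d$ inside $B(x,s)$. The balls associated with distinct cells have bounded overlap. ∎

**Lemma E.4 (Planar discrepancy).** Let $d=2$, and let $r\in[N^{-1/100},1/4]$ be dyadic. Let $A$ range over nonempty unions of $r$-cells, and let $\operatorname{Per}$ denote perimeter in $\mathbb R^2$. Put $a=N^{-1/2}(\log(1/r))^{3/4}$.

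1. For any deterministic union $D\subset\Omega$ of $r$-cells, typically $|(P-\widehat P)(A\cap D)|\lesssim a\operatorname{Per}(A)$ for all $A$.
2. If $r$ is below a small constant, then typically some $A\subset R_0$ satisfies $|(P-\widehat P)(A)|\gtrsim a\operatorname{Per}(A)$.

*Proof.* We use the Gaussian form of the Leighton–Shor estimate [17, 23], given in [8, Theorem 1.6, Proposition 2.2 and (11)]. For independent standard Gaussians $g_z$ on an $n\times n$ grid,
$$
\mathbb E\max_{B\ne\emptyset}\frac{\big|\sum_{z\in B}g_z\big|}{\#\partial B}\asymp(\log n)^{3/4}\qquad(n\ge2),
$$
where $\partial B$ is the edge boundary in $\mathbb Z^2$. The result is stated there for connected sets. The maximum over all sets is the same, since edge boundaries add over components.

Let $W$ be Gaussian white noise with intensity $P$. The expected maximum of $|W(A\cap D)|/\operatorname{Per}(A)$ is nondecreasing in the standard deviation of each cell variable, because it is a convex even function of that coefficient. The density bounds therefore show that it is $O((\log(1/r))^{3/4})$. Likewise, the expected maximum of $|W(A)|/\operatorname{Per}(A)$ over $A\subset R_0$ is at least $c(\log(1/r))^{3/4}$ for small $r$. Each ratio has variance $O(1)$ by the isoperimetric inequality, so Gaussian concentration makes both maxima fluctuate by $O(1)$. Replacing $W$ by the bridge $W-W(\Omega)P$ changes them by $O(|W(\Omega)|)$.

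It remains to compare the bridge with the sample. Yurinskii's theorem [21, Chapter 10] couples a sum of independent centered vectors $V_i\in\mathbb R^k$ with a Gaussian vector of the same covariance. Their Euclidean distance exceeds $3\lambda$ with probability at most $C\theta(1+|\log\theta|/k)$, where $\theta=k\lambda^{-3}\sum_i\mathbb E|V_i|^3$.

Apply this to the cell masses of $\sqrt N(P-\widehat P)$, with $k\le r^{-2}$ and $\lambda=r^2$. Then $\theta\lesssim r^{-8}N^{-1/2}\to0$. On the coupling event, the error on any union of cells is at most $3r$, whereas $\operatorname{Per}(A)\ge4r$. Both assertions follow. ∎
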